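# A SHORT PROOF OF THE WORST-CASE RATIO OF GREEDY COLUMN GENERATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** – *Consider a covering problem with nonnegative costs, nonnegative integer constraints and largest column sum $d$. Crama and van de Klundert showed that a greedy algorithm which chooses each column within a factor $\alpha$ of the best one has worst-case ratio exactly $\alpha H(d)$. We prove this by one telescoping sum, which needs only one more elementary inequality than the usual proof for set covering. The same sum gives their bound for unit costs. It also proves their conjecture that the faster algorithm HyperαGreedy has worst-case ratio $2\alpha H(d)\,d/(d+1)$.*

Keywords: integer covering; greedy algorithm; column generation; worst-case analysis.

## 1. INTRODUCTION

This note is about the integer covering problem

$$\min\{\,cx \;:\; Ax\ge b,\ x\in\mathbf Z_+^n\,\},\tag{P}$$

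with $c\in\mathbb R_+^n$, $A\in\mathbf Z_+^{m\times n}$ and $b\in\mathbf Z_+^m$. Throughout, (P) is assumed feasible and, as in [3, 5], normalized so that

$$b_i\ge 1\quad\text{and}\quad a_{ij}\le b_i\qquad\text{for all } i,j.\tag{N}$$

To achieve (N), delete the rows with $b_i=0$ and replace $a_{ij}$ by $\min(a_{ij},b_i)$. This preserves the integer solutions and increases no column sum. We write $d_j=\sum_i a_{ij}$, $A_{\max}=\max_j d_j$ and $H(d)=1+\frac12+\dots+\frac1d$, with $H(0)=0$.

The greedy algorithm repeatedly buys the column that meets outstanding demand at the lowest price per unit. Its ratio $H(A_{\max})$ is due to Johnson [8] and Lovász [9] for unweighted set covering, to Chvátal [2] for weighted set covering, and to Dobson [5] for (P). In models such as cutting stock, the columns are too numerous to list, and one may have to settle for a column whose price is within a factor $\alpha$ of the lowest. Simon [11] studied this situation for set covering. Crama and van de Klundert [3] studied it for (P) and called the algorithm αGreedy. Their main theorem is that its worst-case ratio is exactly $\alpha H(A_{\max})$.

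We know of two routes to this theorem. The proof in [3] follows Dobson. It attaches a step function to each row and to each matrix entry, and relates their integrals in three lemmas. The central lemma compares the prices paid in different iterations, and the other two refer to [5]. Rajagopalan and Vazirani [10] give a related analysis of greedy multicovering by linear programming duality.

The second route makes copies of the columns, checks that coverage is submodular, and carries the factor $\alpha$ through a proof of Wolsey's theorem on submodular covering [13]. One can use Wolsey's own proof, which rests on an auxiliary linear program, or a charging argument over the members of an optimal solution, as in Wan, Du, Pardalos and Wu [12]. This route also accommodates upper bounds on the variables, which are absent from (P) and which we do not treat. For later work on problems with such bounds, see Chekuri and Quanrud [1] and the recent direct greedy analyses of Dijkstra, Zverovich and Gagarin [4].

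Our proof rests on the following observation. When the outstanding demand is $r$, the algorithm measures column $j$ by $\sum_i\min(a_{ij},r_i)$. The analysis may use instead the lower estimate $\sum_i a_{ij}r_i/b_i$, which is *linear* in $r$. Each iteration can then be paid for separately, straight from $Ax\ge b$. No price functions, comparisons between iterations or submodularity are needed.

The other ingredients are known. The telescoping of harmonic numbers is Chvátal's [2], and the weights $a_{ij}/b_i$ occur in [3, 5], where they average the prices of a row. For set covering, our sum reduces to the harmonic potential in Young's notes [14]; Gupta, Lee and Li [7] use a potential of the same kind for local search. What we add is the evaluation of $H$ at the linear estimate, for which we know no earlier source. (Our accounts of [10, 12, 13, 14] are from recollection. No proof below depends on them.)

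In Section 2 we prove the main theorem (Theorem 1) and its refinement for unit costs (Theorem 2). In Section 3 we apply the same argument to HyperαGreedy and obtain the ratio conjectured in [3] (Theorem 3). Section 4 returns to the two applications considered in [3].

## 2. THE WORST-CASE RATIO OF αGREEDY

We state the algorithm, prove the bound, and recall an instance that attains it. We then turn to unit costs.

For an integer vector $r$ with $0\le r\le b$, let

$$w_j(r)=\sum_{i=1}^m\min(a_{ij},r_i).$$

This is the amount of the demand $r$ met by one copy of column $j$. Fix $\alpha\ge1$. Column $k$ is *admissible* at $r$ if $w_k(r)>0$ and its price $p=c_k/w_k(r)$ satisfies

$$p\le \alpha\,c_j/w_j(r)\qquad\text{for all } j \text{ with } w_j(r)>0.\tag{1}$$

ALGORITHM 1: αGreedy

```
x' := 0;  r := b
while r ≠ 0 do
    choose a column k admissible at r
    x'_k := x'_k + 1
    r_i := r_i − min(a_ik, r_i) for all i
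```

An admissible column exists while $r\ne0$, since (P) is feasible. Each iteration lowers $\sum_i r_i$ by $w_k(r)\ge1$, so the algorithm ends with a feasible solution.

The version in [3] keeps buying the chosen column as long as its truncated entries $\min(a_{ik},r_i)$ stay the same. During these purchases $w_k$ is constant and no $w_j$ increases, so $k$ stays admissible. Every run of that version is therefore a run of Algorithm 1.

We call a bound *tight* if, for every real $\alpha\ge1$ and every integer $d\ge1$, some run attains it on an instance with $A_{\max}=d$ and positive optimal value.

**THEOREM 1** (Crama and van de Klundert [3]): *Assume (N), and let $x'$ be computed by αGreedy. For every $x\in\mathbb R_+^n$ with $Ax\ge b$,*

$$cx'\le\alpha\sum_{j=1}^n c_jx_j\,H(d_j).$$

*In particular, $cx'\le\alpha H(A_{\max})\,cx^*$ for an optimal solution $x^*$ of (P). This last bound is tight.*

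*Proof:* Extend $H$ to $[0,\infty)$ by linear interpolation, so that it has slope $1/s$ on $[s-1,s]$ for $s=1,2,\dots$ Since $r_i\le b_i$ and $a_{ij}\le b_i$, we have

$$u_j(r):=\sum_i\frac{a_{ij}\,r_i}{b_i}\;\le\;\sum_i\min(a_{ij},r_i)=w_j(r).\tag{2}$$

Consider an iteration that takes $r$ to $r'$ at price $p$, and write $u_j=u_j(r)$, $u_j'=u_j(r')$ and $w_j=w_j(r)$. Since $Ax\ge b$, the cost of the iteration is

$$p\sum_i(r_i-r_i')\;\le\;p\sum_i\frac{(Ax)_i}{b_i}\,(r_i-r_i')\;=\;\sum_j x_j\,p\,(u_j-u_j').\tag{3}$$

For each $j$,

$$p\,(u_j-u_j')\;\le\;\alpha c_j\,\bigl(H(u_j)-H(u_j')\bigr).\tag{4}$$

Indeed, $0\le u_j'\le u_j\le w_j$ by (2). If $w_j=0$, both sides vanish. Otherwise $w_j$ is a positive integer, so on $[0,w_j]$ the slope of $\alpha c_jH$ is at least $\alpha c_j/w_j$, which is at least $p$ by (1).

Substitute (4) into (3) and add over all iterations. The sum telescopes, as $u_j$ goes from $u_j(b)=d_j$ to $u_j(0)=0$. The result is $cx'\le\alpha\sum_j c_jx_jH(d_j)$.

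For tightness we use the instance of [3], which comes from [2]. There are $d$ rows, each with demand 1. For $s=1,\dots,d$, column $s$ is the $s$-th unit vector and costs $\alpha/s$. A last column consists of ones and costs 1. When rows $1,\dots,s$ remain, the lowest price is $1/s$, so column $s$ is admissible. The algorithm may thus buy columns $d,d-1,\dots,1$ and pay $\alpha H(d)$, while the optimal value is 1. ■

For set covering, $u_j(r)=w_j(r)$ is the number of uncovered elements of set $j$, and the argument becomes the classical one. The whole passage to general $A$ and $b$ lies in (2).

With unit costs, prices are reciprocals of integers, and a function of smaller slope can replace $\alpha H$. Put

$$G(d)=\sum_{s=1}^d\frac1{\lceil s/\alpha\rceil}.$$

**THEOREM 2:** *Assume (N) and $c_j=1$ for all $j$. Let $d=A_{\max}$ and $q=\lceil d/\alpha\rceil$. If $x'$ is computed by αGreedy and $x^*$ is optimal for (P), then $cx'\le G(d)\,cx^*$. This bound is tight, even for unweighted set covering. Moreover,*

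$$G(d)\le\alpha H(q)+\frac dq-\alpha,$$

*with equality when $\alpha$ is an integer.*

For unweighted set covering, the upper bounds are those of [3, Theorem 2] and its proof, where tightness is shown for integer $\alpha$.

*Proof:* Interpolate $G$ linearly, with $G(0)=0$, and keep the previous notation with $x=x^*$. Let $k$ be the chosen column. If $w_j>0$, then (1) and integrality give $w_k\ge\lceil w_j/\alpha\rceil$. Hence $G$ has slope at least $1/w_k=p$ on $[0,w_j]$, and (4) can be replaced by

$$p\,(u_j-u_j')\le G(u_j)-G(u_j').$$

Adding (3) over the iterations now gives $cx'\le\sum_jx_j^*\,G(d_j)\le G(d)\,cx^*$.

Since $1/\lceil t/\alpha\rceil$ is nonincreasing in $t$,

$$G(d)\le\int_0^d\frac{\mathrm dt}{\lceil t/\alpha\rceil}=\alpha H(q-1)+\frac{d-\alpha(q-1)}q=\alpha H(q)+\frac dq-\alpha.$$

For integer $\alpha$ the integrand is constant on each interval $(s-1,s]$, so equality holds.

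For tightness, let $M=q!$. The rows are the pairs $(s,t)$ with $1\le s\le d$ and $1\le t\le M$, each with demand 1. Call $s$ the level of the row. For each $t$, one column covers $(1,t),\dots,(d,t)$. In addition, split each level $s$ into blocks of $\lceil s/\alpha\rceil$ rows, and make each block a column. No column covers more than $d$ rows, so the optimal value is $M$.

Once all levels above $s$ are covered, no column covers more than $s$ remaining rows, so every untouched block of level $s$ is admissible. The algorithm may therefore buy all the blocks, from level $d$ down to level 1. There are $M\,G(d)$ of them. ■

## 3. THE WORST-CASE RATIO OF HYPERαGREEDY

To limit the number of columns generated, Crama and van de Klundert introduced a variant that buys the chosen column until some further row is satisfied. It stops after at most $m$ iterations.

ALGORITHM 2: HyperαGreedy

```
x' := 0;  r := b
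while r ≠ 0 do
    choose a column k admissible at r
    e_i := min(a_ik, r_i) for all i
    h := min { ⌈r_i / e_i⌉ : e_i > 0 }
    x'_k := x'_k + h
    r_i := r_i − min(h·e_i, r_i) for all i
```

By simulating αGreedy on an auxiliary problem, they showed that $cx'/cx^*<2\alpha H(A_{\max})$ [3, Theorem 3]. They conjectured the following sharper bound.

**THEOREM 3:** *Assume (N), and let $d=A_{\max}$. If $x'$ is computed by HyperαGreedy and $x^*$ is optimal for (P), then*

$$cx'\le\frac{2d}{d+1}\,\alpha H(d)\,cx^*.$$

*This bound is tight.*

*Proof:* Let $\gamma=2d/(d+1)\ge1$. Consider an iteration that takes $r$ to $r'$ by buying $h$ copies of column $k$. Put $w=w_k(r)=\sum_ie_i$, so that $1\le w\le d$. Let $D=\sum_i(r_i-r_i')$ be the demand actually met. We claim that

$$hw\le\gamma D.\tag{5}$$

If $h=1$, then $D=w$ and (5) holds. Suppose $h\ge2$. Every row with $e_i>0$ has $r_i>(h-1)e_i$, so its demand falls by at least $(h-1)e_i+1$. Thus $D\ge(h-1)w+1$, and

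$$2D-h(w+1)\ge(h-2)(w-1)\ge0.$$

It follows that $hw/D\le 2w/(w+1)\le\gamma$, which proves (5).

The cost of the iteration is $p\sum_i(r_i-r_i')$, where now $p=hc_k/D$. By (5), $p\le\gamma\,c_k/w$, so $p$ satisfies (1) with $\gamma\alpha$ in place of $\alpha$. Hence (3) holds with $x=x^*$, and (4) holds with $\gamma\alpha$ in place of $\alpha$. Adding over the iterations gives $cx'\le\gamma\alpha H(d)\,cx^*$.

For tightness we take the instance proposed in [3], with the factor $\alpha$ moved from the denominators of the costs to the numerators. There are $d$ rows, each with demand $d+1$. For $s=1,\dots,d$, column $s$ is $d$ times the $s$-th unit vector and costs $\alpha d/s$. A last column consists of ones and costs 1.

When rows $1,\dots,s$ remain untouched and the others are satisfied, the lowest price is $1/s$. Column $s$ has price $\alpha/s$, so it is admissible, and choosing it gives $h=2$. The algorithm may thus pay $2\alpha dH(d)$ in all. Since $d+1$ copies of the last column are feasible, the bound is attained. ■

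## 4. APPLICATIONS

These results sharpen the guarantees given in [3, Section 4] for two problems.

The first is cutting stock, where pieces of $m$ given lengths are cut from rolls of several types and the cost of a pattern depends only on the type of roll. The columns are the patterns that exceed no demand. For a given roll, maximizing $w_j(r)$ means cutting as many outstanding pieces as possible. Taking the shortest pieces first does this exactly, with $O(m)$ arithmetic operations once the lengths are sorted. We may therefore take $\alpha=1$. Theorem 3 then gives a polynomial algorithm with ratio at most $2dH(d)/(d+1)$, where $d$ is the largest number of pieces in a pattern. The guarantee in [3] is $(2+\varepsilon)H(d)$.

The second is probabilistic satisfiability. The rows are $m$ nonempty clauses with positive integer demands, and the columns are the truth assignments, each of cost 1. The entry $a_{ij}$ is 1 if assignment $j$ satisfies clause $i$, and 0 otherwise. Maximizing $w_j(r)$ is the maximum satisfiability problem for the clauses with $r_i>0$. An assignment satisfying at least $3/4$ of the maximum number of clauses can be found in polynomial time [6], so we may take $\alpha=4/3$.

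Because $A$ is a 0-1 matrix, Algorithm 2 has $h=\min\{r_i:e_i=1\}$. The truncated column is then the same before each of the $h$ purchases, so the run is also a run of αGreedy. By Theorem 1, after generating at most $m$ columns we obtain an integer solution whose value is at most $\frac43H(m)$ times that of the linear relaxation. The factor in [3] is $\frac83H(m)$.
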